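# Spectral Gap and Cutoff for the Bases–Exchange Walk on Spanning Trees of Dense Graphs

Claude

*Autonomous unpublished manuscript*

We determine how fast Broder's random walk on spanning trees mixes when the underlying $n$–vertex graph is a dense expander. Whatever the density, $(\frac12+o(1))n^2$ steps suffice. If some vertex has degree $n-o(n)$, as in the complete graph, the walk has cutoff at $n^2/2$. The relaxation time and the mixing time from a typical tree are only $n^{3/2+o(1)}$, and for the complete graph the spectral gap has order exactly $n^{-3/2}$. The best previous bounds were $O(n^2\log n)$ for the mixing time and $\Omega(n^{-2})$ for the gap.

## 1 Introduction

Let $G$ be a connected simple graph with $n$ vertices and $m$ edges. Broder's walk [5] moves from a spanning tree $T$ by drawing $e\in E(G)$ and $e'\in T$ uniformly, and passing to $T+e-e'$ if this is again a spanning tree. It is the leading example in the work of Jerrum and Son [13], who improved on Feder and Mihail [10] by proving a mixing time of $O(mn\log n)$. For dense graphs their results give mixing time $O(n^3\log n)$ and spectral gap $\Omega(n^{-3})$.

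Their bound on the gap is attained by the Boolean cube, where every exchange takes place in a circuit and a cocircuit of size two. We ask what the walk does at the other extreme, where cuts are large and most cycles are long.

The effect of large cuts is understood. The down–up walk deletes a random tree edge and reconnects the pieces uniformly. Comparison with it, using the theorems of Anari, Liu, Oveis Gharan and Vinzant [3] and of Cryan, Guo and Mousa [6], gains a factor equal to the edge–connectivity. For the complete graph this gives mixing time $O(n^2\log n)$ and gap $\Omega(n^{-2})$. Ercan's bound in terms of girth and cogirth [9, Corollary 10.9] gives the same gap. We know of no better bounds for this walk, although sharp results have recently appeared for the bases–exchange walk on Dyck paths [18, 19].

These estimates do not see that Broder's walk accepts an edge with probability proportional to the length of the cycle it closes. That length is about $\sqrt n$ in a typical tree, but bounded in a star. The speed of the walk therefore depends on its position.

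Call $G$ a *$\gamma$–expander* if every vertex set $A$ is joined to its complement by at least $\gamma|A|(n-|A|)$ edges. Fix $\gamma\in(0,1]$ and let $\Delta$ be the maximum degree. Our main result (Theorem 5.3) is that the $\varepsilon$–mixing time of a $\gamma$–expander satisfies
$$(1-o(1))\,\frac{\Delta n}{2}\;\le\;\tau(\varepsilon)\;\le\;(1+o(1))\,\frac{n^2}{2}$$
for every fixed $\varepsilon\in(0,1)$. The spectral gap is $n^{-3/2+o(1)}$ (Theorem 4.5), and from almost every initial tree $n^{3/2+o(1)}$ steps suffice (Theorem 5.4). For $K_n$ we find the gap up to a constant factor (Theorem 6.5).

Section 2 fixes notation and states the results we borrow. Section 3 studies the trees at which the walk is slow. The spectral gap is treated in Section 4, the mixing time in Section 5, and the complete graph in Section 6.

## 2 Dirichlet forms, cliques and mixing time

Let $\Omega$ be the set of spanning trees of $G$, let $N=|\Omega|\le n^{n-2}$, and let $\pi$ be uniform on $\Omega$. Write $T\sim T'$ if the two trees differ by one exchange. The transition kernel $P$ is symmetric, with
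$$P(T,T')=p:=\frac1{m(n-1)}\qquad(T\sim T').$$
Put $\tau(\varepsilon)=\min\{t:\max_T\|P^t(T,\cdot)-\pi\|_{\rm TV}\le\varepsilon\}$. A sequence of walks has *cutoff* at $t_n$ if $\tau(\varepsilon)/t_n\to1$ for all $\varepsilon\in(0,1)$. The path from $u$ to $v$ in $T$ is $[u,v]$, its length is $d_T(u,v)$, and $W(T)=\sum_{\{u,v\}}d_T(u,v)$.

We use unnormalised sums. For $S\subseteq\Omega$ and $\varphi:\Omega\to\mathbb R$ let
$$\|\varphi\|_S^2=\sum_{T\in S}\varphi(T)^2,\qquad D_S(\varphi)=\sum_{\{T,T'\}\subseteq S,\ T\sim T'}(\varphi(T)-\varphi(T'))^2,$$
$$V_S(\varphi)=\min_c\|\varphi-c\|_S^2,\qquad L_S(\varphi)=\sum_{T\in S}\varphi(T)^2\log\frac{|S|\varphi(T)^2}{\|\varphi\|_S^2}.$$
The subscript is omitted when $S=\Omega$. The spectral gap is $\lambda=p\inf D/V$ and the log–Sobolev constant is $\alpha=p\inf D/L$. If $S$ is a clique for $\sim$, then $D_S=|S|V_S$.

Each adjacent pair lies in exactly one clique of each of two kinds. Its *cycle clique* consists of the spanning trees of $T\cup T'$, and has size $\ell(T,T')$, the length of the cycle in that graph. Its *cut clique* consists of the trees containing the two–component forest $F=T\cap T'$, and has size $k_F$, the number of edges of $G$ between the components. We write $V_F,D_F,L_F$ for the quantities attached to a cut clique, and set
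$$Q(\varphi)=\sum_FV_F(\varphi).$$

The down–up walk has gap at least $1/(n-1)$ by [3], which says that $V\le Q$. The entropy contraction of [6] says that $L\le\sum_FL_F$. The log–Sobolev inequality for a clique [7] gives $L_F\le C\log(k_F)V_F$. Thus, for an absolute constant $C$,
$$V(\varphi)\le Q(\varphi),\qquad L(\varphi)\le C(\log n)\,Q(\varphi).\tag{1}$$

From now on $G$ is a $\gamma$–expander and $n$ is large. The notation $\lesssim$ and $\asymp$ hides constants depending only on $\gamma$ and on parameters declared fixed. All degrees are at least $\gamma(n-1)$, so $m\asymp n^2$ and $p\asymp n^{-3}$.

We also note that
$$P(T,T)\ge\gamma/32.\tag{2}$$
Indeed, at least $n/8$ vertices lie within distance $n/8$ of a centre of $T$, and each has eccentricity at most $5n/8$. They meet at least $\gamma m/8$ edges of $G$. Each such edge, when proposed, is rejected with probability at least $1/4$.

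## 3 Clumped trees

For an integer $R\ge1$, an *$R$–clump* of a forest $F$ is a subtree of diameter at most $R$. Let $\beta_R(F)$ be the largest number of vertices in an $R$–clump, divided by $n$, and put
$$\mathcal C(R,b)=\{T\in\Omega:\beta_R(T)\ge b\}.$$

We show that these sets expand very well. The tool is a lopsided relative of the $\pi$–matchings of [13]. A *transfer* from $S$ to $S'$ is a function $\theta:S\times S'\to[0,1]$ supported on adjacent pairs. It has *outflow* $a$ if all row sums are at least $a$, and *inflow* $a'$ if all column sums are at most $a'$. Summing $\varphi(T)^2\le2(\varphi(T)-\varphi(T'))^2+2\varphi(T')^2$ against $\theta$ gives
$$a\|\varphi\|_S^2\le4D(\varphi)+2a'\|\varphi\|_{S'}^2.\tag{3}$$

An *$R$–tripod* of $T$ is a triple of vertices $(u,v,w)$ with $d_T(v,w)\le R$, $uv\in E(G)\setminus T$ and $u\notin[v,w]$. Given such $v$ and $w$, there are at least $\deg_G(v)-\deg_T(v)-R$ choices of $u$. Let $x$ be the vertex of $[v,w]$ nearest to $u$, and $y$ its neighbour towards $u$. The *image* of the tripod is the spanning tree $T'=T+uv-xy$.

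**Lemma 3.1** *Distinct tripods of $T$ with the same $w$ have distinct images. Each $T'$ is the image of at most $3n^2R^2$ pairs consisting of a tree and one of its $R$–tripods.*

*Proof.* The trees $T,T'$ determine the added and the deleted edge. Given $w$, the vertex $x$ is the point of $[u,v]$ nearest to $w$, and $v$ is the end of the added edge on the same side of the deleted edge as $x$. This proves the first claim.

In $T'$ the path from $w$ to $y$ reads $w,\dots,x,\dots,v,u,\dots,y$, with $x$ and $v$ among its first $R+1$ vertices. So $T'$, $w$, $y$ and these two positions determine both $T$ and the tripod. There are at most $n^2\binom{R+2}2\le3n^2R^2$ choices. □

**Lemma 3.2** *Fix $b\in(0,1]$ and let $R\le\sqrt n$. There is a transfer from $\mathcal C(R,b)$ to $\mathcal C(R,b/2)$ with inflow $3nR^2/b$ and outflow*
$$\max\{\gamma bn^2,\ 2m-(1-b)n^2\}-O(n^{3/2}).$$

*Proof.* For each $T\in\mathcal C(R,b)$ choose a largest $R$–clump $Y$. Let $\theta(T,T')$ be $1/|Y|$ times the number of tripods with $v,w\in Y$ and image $T'$. Lemma 3.1 gives $\theta\le1$ and the inflow. Deleting an edge leaves a connected piece of $Y$ with at least half its vertices, so $T'\in\mathcal C(R,b/2)$. The row sum at $T$ is at least $\sum_{v\in Y}\deg_G(v)-2n-nR$, which gives the outflow. □

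By (3), for fixed $b$ and $R\le\sqrt n$,
$$\|\varphi\|^2_{\mathcal C(R,b)}\lesssim\frac{D(\varphi)}{n^2}+\frac{R^2}{n}\|\varphi\|^2_{\mathcal C(R,b/2)}.\tag{4}$$
If $R\le n^{1/2-\xi}$ for a fixed $\xi>0$, then $\lceil2/\xi\rceil$ iterations give
$$\|\varphi\|^2_{\mathcal C(R,b)}\lesssim\frac{D(\varphi)}{n^2}+\frac{\|\varphi\|^2}{n^4},\qquad\text{and in particular}\quad\pi(\mathcal C(R,b))\lesssim n^{-4}.\tag{5}$$

When $b$ is close to $1$, the outflow in Lemma 3.2 is close to $2m$. This is the source of the constant in the main theorem. The next lemma will let us raise $b$.

**Lemma 3.3** *Fix $b\in(0,1)$ and put $b'=b+\gamma(1-b)/2$. If $R'\ge3R$ and $S=\mathcal C(R,b)\setminus\mathcal C(R',b')$, then*
$$\|\varphi\|_S^2\lesssim\frac{D(\varphi)}{n^2R'}+\frac R{R'}\|\varphi\|^2.$$

*Proof.* In $T\in S$ choose an $R$–clump $Y$ with exactly $\lceil bn\rceil$ vertices. The vertices within distance $R'/3$ of $Y$ form an $R'$–clump $Y^+$, so $|Y^+|<b'n$. The number of edges $uv$ of $G$ with $v\in Y$ and $u\notin Y^+$ is therefore at least
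$$\gamma|Y|(n-|Y|)-|Y|(b'n-|Y|)\ge\tfrac12\gamma b(1-b)n^2.$$
Each can be exchanged for any of the more than $R'/3$ edges on the path from $u$ to $Y$. Give all these exchanges weight $1$. This defines a transfer from $S$ to $\Omega$ with outflow $\gtrsim n^2R'$.

The clump $Y$ survives in the new tree $T'$. Given $T'$ and the deleted edge $xy$, the edge $uv$ lies on the path of $T'$ from $x$ to $y$, and $v$ belongs to an $R$–clump of $T'$ with at least $bn$ vertices. Clumps containing vertices more than $2R$ apart are disjoint, so the path has at most $(2R+1)/b$ such vertices. The inflow is thus $2m(2R+1)/b\lesssim n^2R$. Apply (3). □

## 4 Spectral gap of dense expanders

We now turn to trees without large clumps. The gain from long cycles comes from the following observation.

**Lemma 4.1** *Let $\omega\ge0$ be a symmetric weight on adjacent pairs whose row sums within each cycle clique are at most $K$. Then*
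$$\sum_{\{T,T'\}:\,T\sim T'}\omega(T,T')\,\ell(T,T')\,(\varphi(T)-\varphi(T'))^2\le2K\,D(\varphi).$$

*Proof.* Let $c$ be the mean of $\varphi$ on a cycle clique $S$. Bound each squared difference by $2(\varphi(T)-c)^2+2(\varphi(T')-c)^2$. Then $S$ contributes at most $2K|S|V_S=2KD_S$. □

**Lemma 4.2** $\displaystyle\sum_{F:\ \beta_R(F)\le\gamma/8}V_F(\varphi)\lesssim\frac{\log n}{nR}\,D(\varphi).$

*Proof.* Let such an $F$ have components $A,B$ with $|B|\ge n/2$, so that $k_F\ge\gamma|A|n/2$. Write $\varphi_e=\varphi(F+e)$ for each edge $e$ of the cut. Call two cut edges *far* if their ends in $B$ are at distance more than $R/2$. The corresponding trees then have $\ell>R/2$.

A ball of radius $R/2$ is an $R$–clump. Hence each cut edge is far from all but at most $|A|\gamma n/8\le k_F/4$ cut edges. For any $e,e'$, at least $k_F/2$ edges $e''$ are therefore far from both. Average the inequality
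$$(\varphi_e-\varphi_{e'})^2\le2(\varphi_e-\varphi_{e''})^2+2(\varphi_{e'}-\varphi_{e''})^2$$
over these $e''$ and sum over pairs. This shows that $D_F$ is at most $8$ times the contribution of the far pairs. Consequently
$$V_F(\varphi)\le\frac{16}{R\,k_F}\sum_{\{e,e'\}}\ell(F+e,F+e')(\varphi_e-\varphi_{e'})^2.$$

Now use Lemma 4.1 with $\omega(T,T')=1/k_{T\cap T'}$. Deleting two edges at cyclic distance $j$ from the cycle of a connected unicyclic graph leaves two components with at least $j$ vertices each. The cut between them has at least $\gamma jn/2$ edges. So the row sums are at most $\sum_{j\le n}4/(\gamma jn)\lesssim(\log n)/n$. □

To separate the two kinds of tree we use the standard device of a Lipschitz truncation. Let $\Phi$ equal $1$ on $[0,\gamma/16]$ and $0$ on $[\gamma/8,1]$, and be linear in between. For a spanning forest or tree $F$ put $\chi(F)=\Phi(\beta_R(F))$. Write $\mathcal C=\mathcal C(R,\gamma/16)$, so that $\chi=1$ on $\Omega\setminus\mathcal C$.

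**Lemma 4.3** $\displaystyle Q(\chi\varphi)\lesssim\frac{\log n}{nR}\,D(\varphi)+R\,\|\varphi\|^2_{\mathcal C}.$

*Proof.* On the cut clique of $F$ write $\chi\varphi=\chi(F)\varphi+(\chi-\chi(F))\varphi$. This gives
$$Q(\chi\varphi)\le2\sum_F\chi(F)^2V_F(\varphi)+2\sum_T\varphi(T)^2\sum_{e\in T}(\chi(T)-\chi(T-e))^2.$$
Lemma 4.2 bounds the first term. Trees outside $\mathcal C$ contribute nothing to the second, since $\beta_R(T-e)\le\beta_R(T)$.

For $T\in\mathcal C$, root a largest $R$–clump at any of its vertices. Each vertex of the clump is separated from the root by at most $R$ edges. Hence $\sum_e(\beta_R(T)-\beta_R(T-e))\le R$, and the inner sum is at most $16R/\gamma$. □

For the upper bound on $\lambda$ we need typical distances. The diameter of a uniform spanning tree of a dense graph is of order $\sqrt n$ in probability [2]. We give a short proof of the bound in expectation that we use.

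**Lemma 4.4** $\mathrm E_\pi W\lesssim n^{5/2}$.

*Proof.* Let $T,u,v,w$ be independent and uniform. For $R\le\sqrt n$, counting tripods by Lemma 3.1 gives
$$(\gamma(n-1)-R)\Pr[d_T(v,w)\le R]\le3R^2+2.$$
Summing over dyadic $R$ yields $\mathrm E[1/(1+d_T(v,w))]\lesssim n^{-1/2}$.

Simple random walk on $G$ has conductance at least $\gamma/2$, and so has bounded relaxation time by Cheeger's inequality. The mean hitting time of a set from stationarity is at most the relaxation time divided by the measure of the set [1, Chapter 3]. Since degrees are comparable, a walk from $u$ hits a given set of $s$ vertices in expected time $O(n/s)$.

By Wilson's algorithm [17], conditionally on $[v,w]$, the path from $u$ to $[v,w]$ is the loop–erasure of such a walk. Its expected length is thus $\lesssim n\cdot n^{-1/2}$. Finally, $d_T(u,v)$ is the sum of the distances from $u$ to $[v,w]$ and from $v$ to $[u,w]$. □

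**Theorem 4.5** *For $\gamma$–expanders, $n^{-3/2-o(1)}\le\lambda\lesssim n^{-3/2}$.*

*Proof.* Fix a small $\xi>0$ and let $R=\lfloor n^{1/2-\xi}\rfloor$. By (5), $\chi$ does not vanish identically on $\Omega$. We may therefore add a constant to $\varphi$ so that $\sum_T\chi(T)\varphi(T)=0$. Then (1), Lemma 4.3 and (5) give
$$\|\varphi\|^2\le Q(\chi\varphi)+\|\varphi\|^2_{\mathcal C}\lesssim\Big(\frac{\log n}{nR}+\frac R{n^2}\Big)D(\varphi)+\frac R{n^4}\|\varphi\|^2.$$
Absorbing the last term, we obtain $\lambda\gtrsim pnR/\log n$. As $\xi$ is arbitrary, the lower bound follows.

For the upper bound let $\varphi_e$ be the indicator of $e\in T$ and $q_e$ its mean. A tree containing $e$ has at least $\gamma(n-1)-1$ neighbours avoiding $e$. A tree avoiding $e$ has at most $n-1$ neighbours containing it. Hence $1-q_e\ge\gamma/3$, and $\sum_eV(\varphi_e)=N\sum_eq_e(1-q_e)\gtrsim Nn$. A tree $T$ has at most $W(T)$ neighbours, so $\sum_eD(\varphi_e)\le\sum_TW(T)\lesssim Nn^{5/2}$. Thus $\lambda\lesssim pn^{3/2}$. □

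## 5 Mixing time of dense expanders

We first remove nearly all the relative entropy, and then finish with the spectral gap. This plan is familiar from cutoff on Ramanujan graphs; see Ozawa [15]. In the first stage we follow a Rényi divergence. Its exponential decay under a log–Sobolev inequality is well known (see e.g. [16]). Here the order is taken very close to $1$, and the main term of the decay is linear.

Fix an initial tree $T_0$ and let $f_t=NP^t(T_0,\cdot)$. For $\kappa\in(0,1)$ put
$$\varphi_t=f_t^{(1+\kappa)/2},\qquad Z_t=\|\varphi_t\|^2,\qquad H_t=\frac1\kappa\log\frac{Z_t}N.$$
Then $H_t\ge0$ and $H_0=\log N\le n\log n$. Part (i) of the next lemma adapts an entropy inequality of Miclo [14].

**Lemma 5.1** (i) $Z_t-Z_{t+1}\ge(\gamma/32)\,\kappa p\,D(\varphi_t)$.

(ii) *If there is a transfer from $S$ with outflow $a$ and inflow $a'$, then for all $K\ge1$,*
$$Z_t-Z_{t+1}\ge p\big[(1-K^{-\kappa})\,a\,\|\varphi_t\|_S^2-\kappa Ka'Z_t\big].$$

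*Proof.* For $y,z\ge0$ let $J(y,z)=y^{1+\kappa}-(1+\kappa)yz^\kappa+\kappa z^{1+\kappa}$. Since $P$ is symmetric and $f_{t+1}=Pf_t$,
$$Z_t-Z_{t+1}=\sum_{T,T'}P(T,T')\,J(f_t(T),f_{t+1}(T')).$$
The weighted AM–GM inequality bounds $(1+\kappa)yz^\kappa$ both by $(1-\kappa)y^{1+\kappa}+2\kappa(yz)^{(1+\kappa)/2}$ and by $K^{-\kappa}y^{1+\kappa}+\kappa Kz^{1+\kappa}$. Therefore
$$J(y,z)\ge\kappa\big(y^{(1+\kappa)/2}-z^{(1+\kappa)/2}\big)^2,\qquad J(y,z)\ge(1-K^{-\kappa})y^{1+\kappa}-\kappa Kz^{1+\kappa}.$$

For (i), insert $\varphi_{t+1}(T')$ between $\varphi_t(T)$ and $\varphi_t(T')$ to get
$$pD(\varphi_t)\le\sum_{T\ne T'}P(T,T')(\varphi_t(T)-\varphi_{t+1}(T'))^2+\sum_{T'}(\varphi_t(T')-\varphi_{t+1}(T'))^2.$$
Now use (2) and the first bound on $J$. For (ii), since $J\ge0$ we may replace $P$ by the smaller kernel $p\theta$. Then use the second bound and $Z_{t+1}\le Z_t$. □

**Lemma 5.2** *Fix a small $\eta>0$ and take $\kappa=1/\log^2n$. If $H_t\ge\log^6n$, then*
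$$H_t-H_{t+1}\ge(1-C\eta)\frac{2\log n}n\qquad\text{or}\qquad H_t-H_{t+1}\ge c\,\frac{\log^2n}{n^2}\,H_t,$$
*where $C$ depends only on $\gamma$, and $c>0$ only on $\gamma$ and $\eta$.*

*Proof.* We have $H_t-H_{t+1}\ge(Z_t-Z_{t+1})/(\kappa Z_t)$. Drop the index $t$, let $\nu$ be the probability measure $\varphi^2/Z$, and take $R=\lceil\log^4n\rceil$ in the definitions of $\chi$ and $\mathcal C$.

*Case 1: $D(\varphi)\ge Zn^2\log^2n$.* Lemma 5.1(i) gives a decrease $\gtrsim(\log^2n)/n$, so the first alternative holds.

*Case 2: $\nu(\Omega\setminus\mathcal C)\ge\eta$.* Let $S=\{f>e^{H/2}\}$. Then $\pi(S)\le e^{-H/2}$, and
$$\nu(\Omega\setminus S)\le e^{\kappa H/2}N/Z=e^{-\kappa H/2}=o(1).$$
Apply the entropy inequality $\sum\psi^2h\le L(\psi)+\|\psi\|^2\log\mathrm E_\pi e^h$ with $\psi=\chi\varphi$ and $h=(H/2)\mathbf 1_S$. With (1) and Lemma 4.3 it yields
$$\frac H2(\eta-o(1))Z\le L(\chi\varphi)+Z\log2\lesssim\frac{\log^2n}{nR}D(\varphi)+ZR\log n.$$
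As $R\log n=o(H)$, we get $D(\varphi)\gtrsim ZHn\log^2n$. Lemma 5.1(i) now gives the second alternative.

*Case 3: neither of the above.* Put $b_0=\gamma/16$, $b_{i+1}=b_i+\gamma(1-b_i)/2$ and $R_i=R\lceil\log n\rceil^i$. There is a constant $k$ with $b_k\ge1-\eta$. Because Case 1 fails, Lemma 3.3 gives
$$\nu\big(\mathcal C(R_i,b_i)\setminus\mathcal C(R_{i+1},b_{i+1})\big)=o(1)\qquad(i<k).$$
Because Case 2 fails, it follows that $\nu(\mathcal C(R_k,1-\eta))\ge1-2\eta$.

Lemma 3.2 provides a transfer from this set with outflow $2m-2\eta n^2$ and inflow $6nR_k^2$. Use Lemma 5.1(ii) with $K=n/R_k^2$, for which $(1-K^{-\kappa})/\kappa=(1-o(1))\log n$. The decrease is at least
$$p\big[(1-o(1))(1-2\eta)(2m-2\eta n^2)\log n-6n^2\big].$$
Since $2mp=2/(n-1)$ and $m\gtrsim n^2$, the first alternative holds. □

**Theorem 5.3** *Fix $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$. For $\gamma$–expanders of maximum degree $\Delta$,*
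$$(1-o(1))\,\Delta n/2\le\tau(\varepsilon)\le(1+o(1))\,n^2/2.$$
*In particular $\tau(\varepsilon)\asymp n^2$, and there is cutoff at $n^2/2$ whenever $\Delta=n-o(n)$.*

*Proof.* Take $\eta$ and $\kappa$ as in Lemma 5.2. The sequence $H_t$ is non–increasing and starts below $n\log n$. While it exceeds $\log^6n$, the first alternative occurs at most $n^2/(2-2C\eta)$ times and the second $O(n^2/\log n)$ times. So $H_t\le\log^6n$ for some $t\le n^2/(2-2C\eta)+o(n^2)$.

At that time the set $\{f_t>e^{2\log^6n}\}$ has probability at most $e^{\kappa H_t-2\kappa\log^6n}=o(1)$ under $P^t(T_0,\cdot)$. This law is therefore within $o(1)$ in total variation of a law $\mu$ with density at most $2e^{2\log^6n}$ relative to $\pi$. By Theorem 4.5 and (2), all nontrivial eigenvalues of $P$ have modulus at most $1-n^{-7/4}$. Hence
$$\|\mu P^s-\pi\|_{\rm TV}\le e^{\log^6n}(1-n^{-7/4})^s,$$
which is $o(1)$ for $s=\lceil n^{9/5}\rceil$. Letting $\eta\to0$ proves the upper bound.

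For the lower bound, start from a tree containing all $\Delta$ edges at a vertex $v$ of maximum degree. A cycle has at most two edges at $v$, so each step deletes an edge at $v$ with conditional probability at most $2/(n-1)$. By comparison with a binomial variable, after $\lfloor(1-\eta)\Delta n/2\rfloor$ steps the degree of $v$ is at least $\eta\Delta/2$ with probability $1-o(1)$. The walk is then in $\mathcal C(2,\eta\gamma/3)$, which has stationary measure $o(1)$ by (5). □

**Remark:** No method that bounds the $L^2$ distance can prove Theorem 5.3. On $K_n$ the walk leaves a star with probability at most $2/n$ per step, so $\mathrm E_\pi f_t^2\ge n^{n-2}(1-2/n)^{2t}$. Mixing in $L^2$ therefore takes $\Omega(n^2\log n)$ steps. We do not know whether cutoff persists when $\Delta/n$ stays away from $1$.

**Theorem 5.4** *For $\gamma$–expanders, $n^{3/2+o(1)}$ steps bring the walk within $o(1)$ of $\pi$ in total variation from all but an $o(1)$ fraction of initial trees.*

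*Proof.* Fix a small $\xi>0$ and let $R=\lfloor n^{1/2-\xi}\rfloor$. A forest with $\beta_R(F)>\gamma/8$ lies only in trees of $\mathcal C(R,\gamma/8)$. So (1) and Lemma 4.2 give
$$L(\varphi)\lesssim\frac{\log^2n}{nR}D(\varphi)+n\log n\,\|\varphi\|^2_{\mathcal C(R,\gamma/8)}.$$
Dividing Lemma 5.1(i) by $\kappa$ and letting $\kappa\to0$ gives $L(\sqrt{f_t})-L(\sqrt{f_{t+1}})\gtrsim pD(\sqrt{f_t})$.

Let $h_t$ be the relative entropy $L(\sqrt{f_t})/N$, averaged over a uniform $T_0$. The average of $f_t$ is identically $1$, so (5) yields
$$h_{t+1}\le h_t-c\,\frac{pnR}{\log^2n}\,(h_t-n^{-2})$$
for some constant $c>0$. Thus $h_t=o(1)$ at $t=\lceil n^{3/2+2\xi}\rceil$. The inequalities of Pinsker and Markov finish the proof. □

## 6 Application to the complete graph

The complete graph is a $1$–expander, so its walk has cutoff at $n^2/2$. We now remove the factor $n^{o(1)}$ from Theorem 4.5 in this case. This requires a replacement for (1).

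### 6.1 Rotations

A *rotation* $(T,v,x,y)$ is an exchange $T\to T'=T-vx+vy$. Let $\mathrm{Rot}(\varphi)$ be the sum of $(\varphi(T)-\varphi(T'))^2$ over all rotations. We prove a Poincaré inequality for rotations using Joyal's bijection [12]. Heilman [11] has used bijections of this kind to carry concentration inequalities from product spaces to trees.

We begin with a lemma on words. Let $\psi$ be a function on the orderings of an $\ell$–set that is invariant under reversing the whole word. For a permutation $\sigma$ of the positions, define its *cost* as $(\mathrm E(\psi(w)-\psi(w\circ\sigma))^2)^{1/2}$, where $w$ is uniform. Cost is subadditive under composition. Let $r_j$ be the cost of reversing the first $j$ letters, so $r_0=r_\ell=0$.

**Lemma 6.1** *Reversing any interval has squared cost $O(\ell^{-1}\sum_jr_j^2)$.*

*Proof.* Put $\bar r=\ell^{-1}\sum_jr_j$. By Cauchy–Schwarz it suffices to bound the cost by $O(\bar r)$.

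The cyclic shift by $k$ is the product of the prefix reversals of lengths $k$, $\ell$ and $\ell-k$. Every shift is a product of two uniformly distributed shifts, so it costs at most $4\bar r$. It follows that reversing an interval of length $j$ costs at most $r_j+8\bar r$, and that $r_{\ell-j}\le r_j+4\bar r$. It remains to bound $r_j$ for $j\le\ell/2$.

Write the word as $AB_1B_2B_3$ with lengths $j,k_1,k_2,k_3$, where $k_1=k_2=k$ and $k_3=\ell-j-2k$. Two interval reversals, of lengths $j+k_i$ and $k_i$, carry $A$ past $B_i$ and reverse $A$. Do this for $i=1,2,3$ and then shift back. The net effect is to reverse $A$, so
$$r_j\le\sum_{i=1}^3(r_{k_i}+r_{j+k_i})+52\bar r.$$
Average over the at least $\ell/4$ integers $k\in[0,(\ell-j)/2]$. Each of the six indices is an injective function of $k$, so $r_j\le76\bar r$. □

**Lemma 6.2** *For $K_n$ we have $V(\varphi)\le(C/n)\,\mathrm{Rot}(\varphi)$, with an absolute constant $C$ valid for all $n$.*

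*Proof.* Fix a total order $\prec$ on $[n]$. Given $g:[n]\to[n]$, write each cycle of $g$ as a word ending in its largest letter. Concatenate these words in decreasing order of their last letters to get $w(g)$. Let $T(g)$ consist of the path along $w(g)$ and the edges $\{x,g(x)\}$ for non–cyclic $x$. Together with the first and last letters of $w(g)$, this is a bijection from maps to $\Omega\times[n]^2$, a form of Joyal's. The Efron–Stein inequality [4] gives
$$V(\varphi)/N\le\sum_v\mathrm E\big(\varphi(T(g))-\varphi(T_v(g))\big)^2\tag{6}$$
for uniform $g$ and any trees $T_v(g)$ that do not depend on $g(v)$.

Let $X$ be the set of points whose forward orbit contains $v$, including $v$ itself. This set does not depend on $g(v)$, and $g$ maps $X^c$ into itself. Let $T_v(g)$ consist of the edges $\{x,g(x)\}$ for $x\in X\setminus\{v\}$ and, if $X^c\neq\emptyset$, the tree $T(g|_{X^c})$ and the edge from $v$ to the first letter of $w(g|_{X^c})$.

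Suppose $v$ is not cyclic. Then $T_v(g)$ equals $T(g)$ or arises from it by the rotation $(T(g),v,g(v),y)$, where $y$ is the first letter of $w(g)$. A given rotation arises in this way from at most $n$ maps, one for each last letter. These terms contribute at most $n\,\mathrm{Rot}(\varphi)/n^n=\mathrm{Rot}(\varphi)/(nN)$ to (6).

Suppose $v$ is cyclic. Write $w(g)=MABM'$, where $AB$ is the cycle of $v$ and $A$ ends in $v$. Then $T_v(g)$ is obtained by replacing this word with $BAMM'$, which takes four interval reversals.

Average (6) over a uniform order $\prec$. Condition on the set of cyclic points, of size $\ell$ say, and on $g$ outside that set. By symmetry of the labels, $w(g)$ is uniform and independent of its sequence of cycle lengths. The four reversals depend only on those lengths and the position of $v$. By Lemma 6.1, the $\ell$ cyclic vertices together contribute $O(\sum_jr_j^2)$.

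Finally, for $1<j<\ell$, reversing the first $j$ letters replaces the edge $w_{j+1}w_j$ by $w_{j+1}w_1$. This is again a rotation with $y=w_1$. By the count above, $\mathrm E\sum_jr_j^2\le\mathrm{Rot}(\varphi)/(nN)$. □

Rotations make up only a small part of the Dirichlet form. Let $\delta_T(v)=n^{-1}\sum_zd_T(v,z)$.

**Lemma 6.3** $\displaystyle\sum_{(T,v,x,y)}\delta_T(v)\,(\varphi(T)-\varphi(T'))^2\lesssim D(\varphi).$

*Proof.* Let $F=T-vx$ have components $A\ni v$ and $B$. Write $d$ for distance in $B$, and $\varphi_z=\varphi(F+vz)$ for $z\in B$. Then
$$\delta_T(v)\le|A|+d(x,y)+\frac1n\sum_{z\in B}\min\{d(x,z),d(y,z)\}.$$

For fixed $F$ and $A$, the first term contributes at most $2|A||B|V_F=2D_F$, hence at most $4D(\varphi)$ overall. The second contributes $O(D(\varphi))$ by Lemma 4.1, with $\omega$ the indicator of a rotation and $K=2$. For the third, use
$$\min\{d(x,z),d(y,z)\}(\varphi_x-\varphi_y)^2\le2d(x,z)(\varphi_x-\varphi_z)^2+2d(y,z)(\varphi_y-\varphi_z)^2.$$
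Its contribution is thus at most four times that of the second. □

### 6.2 Spectral gap and log–Sobolev constant

**Lemma 6.4** *For $K_n$, $\ \min_c\sum_TW(T)(\varphi(T)-c)^2\lesssim n\,D(\varphi)$.*

*Proof.* For a vertex set $X$ with $1\le|X|\le n/2$, let $\Omega_X$ be the set of trees with exactly one edge leaving $X$. Let $u_X$ be the mean of $\varphi$ on $\Omega_X$, and put $V_X=V_{\Omega_X}(\varphi)$ and $\mu_X=|X||\Omega_X|$. The quantity $s(T)=\sum_{X:\,T\in\Omega_X}|X|$ lies between $W(T)/n$ and $4W(T)/n$, and
$$\sum_Ts(T)(\varphi(T)-c)^2=\sum_X|X|V_X+\sum_X\mu_X(u_X-c)^2.$$
We bound both sums by $O(D(\varphi))$.

*The first sum.* The set $\Omega_X$ is a product of three factors: a tree on $X$, a tree on $X^c$, and a connecting edge. Tensorisation of variance and Lemma 6.2 give
$$V_X\lesssim\frac{\mathrm{Rot}_X}{|X|}+\frac{\mathrm{Rot}_{X^c}}{|X^c|}+\frac{D'_X}{|X||X^c|}.$$
Here $\mathrm{Rot}_X$ and $\mathrm{Rot}_{X^c}$ collect the rotations in $\Omega_X$ with $v,x,y$ all on the indicated side, and $D'_X$ collects the exchanges of the connecting edge.

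Multiply by $|X||X^c|/n\ge|X|/2$ and sum over $X$. The last terms total $O(D(\varphi)/n)$. A rotation $(T,v,x,y)$ receives from each edge of $T$ a weight at most $2/n$ times the size of the side not containing $v$. Its total weight is at most $2\delta_T(v)$. Lemma 6.3 gives $\sum_X|X|V_X\lesssim D(\varphi)$.

*The second sum.* Let $I$ be the set of integers in $[n/8,n/4]$. Given $X$ of size $k$, draw $l\in I$ uniformly and then a uniform $l$–subset $Y$ of $X^c$. With $j=n-k-l\ge n/4$, Cayley's formula gives
$$|\Omega_X|=k^{k-1}(n-k)^{n-k-1},\qquad|\Omega_X\cap\Omega_Y|=k^{k-1}l^{l-1}j^j.$$
By Stirling's formula, $\Pr[Y\mid X]\asymp n^{-1/2}|\Omega_X\cap\Omega_Y|/|\Omega_X|$.

A uniform member of $\Omega_X\cap\Omega_Y$ consists of three independent uniform trees joined by two independent edges. By Lemma 4.4 for complete graphs, its expected distances are $O(\sqrt n)$. So at least half of these trees are *good*, meaning that $s(T)\le Kn^{3/2}$ for a suitable constant $K$. A good tree lies in $O(\sqrt n)$ sets $\Omega_Y$ with $|Y|\in I$. Therefore
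$$\begin{aligned}\sum_X\mu_X\mathrm E[(u_X-u_Y)^2\mid X]&\lesssim n^{-1/2}\sum_{T\text{ good}}\ \sum_{X,Y:\,T\in\Omega_X\cap\Omega_Y}|X|\big[(\varphi(T)-u_X)^2+(\varphi(T)-u_Y)^2\big]\\&\lesssim\sum_X|X|V_X+n\sum_{|Y|\in I}V_Y\ \lesssim\ D(\varphi).\end{aligned}$$

Now draw $X$ with probability proportional to $\mu_X$. We have $\sum_X\mu_X\lesssim Nn^{3/2}$ by Lemma 4.4, and $\sum_{|X|=k}\mu_X\asymp N\sqrt n$ for $k\in I$ by Stirling's formula. So each size in $I$ has probability $\gtrsim1/n$.

Let $(X',Y')$ be an independent copy of $(X,Y)$. Let $Y''$ be a uniform subset of $(Y\cup Y')^c$ with an independent uniform size in $I$. By symmetry, the laws of $(Y,Y'')$ and $(Y',Y'')$ are at most a constant times that of $(X,Y)$. Passing along $X,Y,Y'',Y',X'$ gives
$$\mathrm E(u_X-u_{X'})^2\lesssim\mathrm E(u_X-u_Y)^2.$$
This bounds the second sum for $c=\mathrm Eu_X$. □

**Theorem 6.5** *For $K_n$ we have $\lambda\asymp n^{-3/2}$. Equivalently, the bases–exchange graph on the spanning trees of $K_n$ has algebraic connectivity of order $n^{3/2}$.*

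*Proof.* The upper bound is in Theorem 4.5. For the lower bound, subtract from $\varphi$ the constant of Lemma 6.4, and let $R=\lfloor\zeta\sqrt n\rfloor$ with $\zeta\in(0,1)$. If $T\notin\mathcal C(R,\frac12)$, every ball of radius $R/2$ misses half the vertices, so $W(T)\ge n^2R/8$. Using Lemma 6.4 outside $\mathcal C(R,\frac12)$ and (4) inside it, we get
$$\|\varphi\|^2\le C\Big(\frac{D(\varphi)}{nR}+\frac{D(\varphi)}{n^2}+\zeta^2\|\varphi\|^2\Big)$$
with $C$ absolute. Choosing $\zeta$ with $C\zeta^2\le1/2$ gives $V(\varphi)\lesssim n^{-3/2}D(\varphi)$. □

**Remark:** For $K_n$, (1) gives $\alpha\gtrsim1/(n^2\log n)$, since $Q\le D/(n-1)$. The indicator of a star has $D=(n-1)(n-2)$ and $L=(n-2)\log n$, so this order is correct. Thus $\lambda/\alpha\asymp\sqrt n\log n$, whereas the lower bounds on the two constants in [13] differ by a factor of $4$.
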